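# A Short Proof that Proximal Points Lie on the Fast Track

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a finite convex function has a fast track leading to a minimizer at which zero is in the relative interior of the subdifferential. Mifflin and Sagastizábal proved that the proximal points of nearby points lie on the track, and they computed the Jacobian of the proximal mapping. We derive their whole theorem from one elementary lemma about tilting the function by a linear term. The proof needs neither the implicit function theorem nor the theory of partial smoothness. It gives an explicit neighborhood and does not use the supplementary hypothesis in the last part of the original statement.

*Keywords:* Convex minimization, proximal mapping, fast track, $\mathcal U$-Lagrangian

*Mathematics Subject Classification:* 90C25, 49J52, 65K10

## 1. Introduction and motivation

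Our setting is the minimization problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

for a convex $f:\mathbb R^n\to\mathbb R$. Near a solution $\bar x$, a nonsmooth $f$ often behaves smoothly along a certain trajectory, called a *fast track* by Mifflin and Sagastizábal [8]. Their main result, [8, Theorem 5.2], assumes that such a track exists and that $0\in\operatorname{ri}\partial f(\bar x)$. It says that the proximal mapping sends a neighborhood of $\bar x$ into the track and has a Jacobian expressed through the Hessian of a $\mathcal U$-Lagrangian. Under a supplementary hypothesis, it also places the associated subgradient in the relative interior of the subdifferential.

The proof in [8] rests on the $\mathcal U$-Lagrangian theory of [6]. It applies the implicit function theorem to a primal-dual system, inverts a block Jacobian, and constructs moving bases to reach the relative interior assertion. A direct treatment of the first conclusion, that proximal points belong to the track, appears in [9, Theorem 4].

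A second route passes through partial smoothness [7], which Hare [5] showed to be equivalent to the fast track property in the convex case. For partly smooth functions, identification and smoothness of the proximal mapping are proved in [1, Theorem 28] by means of the sensitivity theorem of [7]; see also [4]. Similarly, [2] starts from an active manifold, restricts the proximal subproblem to it, and invokes a perturbation theorem. These results cover nonconvex functions as well. To recover the theorem of [8] from them, one must first prove that the track is an active manifold and then translate the derivatives back.

The aim of this note is to prove the entire theorem directly from the definition of a fast track. The idea is that a track point minimizes a tilted function $f-g^\top(\cdot)$ on its slice for an *open* set of tilts $g$, and so it is the only minimizer there. For these $g$, the inclusion $g\in\partial f(y)$ reduces to one smooth equation on the track. Identification, uniqueness and the relative interior assertion are read off from this equation, and the Jacobian comes from subtracting two instances of it. No implicit function has to be constructed, because the proximal mapping already supplies a Lipschitz solution.

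What we offer is the short argument, and its ingredients have precedents. The sufficiency part of Lemma 3.1(ii) is essentially the subdifferential formula of [6, Theorem 3.3]. The device of moving a relative interior subgradient in the direction to be excluded occurs in [6] and in the proof of [8, Theorem 3.4(iii)]. The lemma as a whole is a fast track version of the local description of the subdifferential along an identifiable manifold [3]. None of these results is assumed below.

Section 2 contains the definitions, Section 3 the lemma, and Section 4 the theorem. Section 5 closes with two comments. Vectors are columns, $\|\cdot\|$ is the Euclidean norm, $J$ denotes a Jacobian, and $I$ and $I_{\mathcal U}$ are identity matrices.

## 2. Definitions from $\mathcal{VU}$-theory

Throughout, $\bar x$ solves (1) and $0\in\operatorname{ri}\partial f(\bar x)$.

### 2.1. The decomposition and the $\mathcal U$-Lagrangians

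Let $\mathcal V$ be the linear span of $\partial f(\bar x)$ and let $\mathcal U:=\mathcal V^\perp$. Since $0\in\partial f(\bar x)$, the subspace $\mathcal V$ is also the affine hull of $\partial f(\bar x)$. Fix a basis matrix $\bar V$ of $\mathcal V$ and an orthonormal basis matrix $\bar U$ of $\mathcal U$. Put $u\oplus w:=\bar Uu+\bar Vw$, so that every $x\in\mathbb R^n$ is

$$x=x_{\mathcal U}\oplus x_{\mathcal V},\qquad x_{\mathcal U}=\bar U^\top x,\qquad x_{\mathcal V}=[\bar V^\top\bar V]^{-1}\bar V^\top x .$$

Either subspace may be $\{0\}$, with the usual conventions for empty matrices. The set

$$G:=\mathcal U+\operatorname{ri}\partial f(\bar x)=\{g\in\mathbb R^n:\ 0\oplus g_{\mathcal V}\in\operatorname{ri}\partial f(\bar x)\}$$

is open in $\mathbb R^n$ and contains $0$. We fix $\rho>0$ such that $\|g\|<\rho$ implies $g\in G$.

For $g\in G$, the $\mathcal U$-Lagrangian is

$$L_{\mathcal U}(u;g_{\mathcal V}):=\inf_{w\in\mathbb R^{\dim\mathcal V}}\{f(\bar x+u\oplus w)-g^\top\bar Vw\}. \tag{2}$$

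The right hand side depends on $g$ only through $g_{\mathcal V}$.

### 2.2. Fast tracks

**Definition 2.1** ([8, Definition 2.1])**.** The trajectory $\chi(u):=\bar x+u\oplus v(u)$ is a *fast track* if, on some ball $D:=\{u\in\mathbb R^{\dim\mathcal U}:\|u\|<\delta\}$,

(i) $v$ is $C^2$, and $w=v(u)$ attains the infimum in (2) for every $g\in\operatorname{ri}\partial f(\bar x)$, and hence for every $g\in G$; and

(ii) $L_{\mathcal U}(\cdot\,;0)$ is $C^2$. □

The Jacobian of the track is $B_{\mathcal U}(u):=\bar U+\bar VJv(u)$. It has full column rank, because $\bar U^\top B_{\mathcal U}(u)=I_{\mathcal U}$.

## 3. Subgradients near a fast track

Given a fast track and any $g\in\mathbb R^n$, define the tilted function and its restriction to the track by

$$f_g(y):=f(y)-g^\top(y-\bar x),\qquad \psi_g(u):=f_g(\chi(u))\quad(u\in D).$$

Thus $g\in\partial f(y)$ if and only if $y$ minimizes $f_g$. For $g\in G$, Definition 2.1(i) reads

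$$\psi_g(u)=\min_{y\in\chi(u)+\mathcal V}f_g(y)=L_{\mathcal U}(u;g_{\mathcal V})-g_{\mathcal U}^\top u. \tag{3}$$

The case $g=0$ gives $f\circ\chi=L_{\mathcal U}(\cdot\,;0)$. Consequently, for every $g\in\mathbb R^n$, the function $\psi_g$ is $C^2$, its Hessian is jointly continuous in $(u,g)$, and

$$\nabla\psi_g(u)=\nabla L_{\mathcal U}(u;0)-B_{\mathcal U}(u)^\top g. \tag{4}$$

**Lemma 3.1.** *Assume that $0\in\operatorname{ri}\partial f(\bar x)$ and that $\chi$ is a fast track. Let $u\in D$.*

*(i) If $g\in\partial f(\chi(u))$, then $\nabla\psi_g(u)=0$ and $\nabla^2\psi_g(u)$ is positive semidefinite.*

*(ii) If $g\in G$ and $y\in\chi(u)+\mathcal V$, then*

$$g\in\partial f(y)\quad\Longleftrightarrow\quad y=\chi(u)\ \text{ and }\ \nabla\psi_g(u)=0 .$$

**Proof.** [(i)] Since $\chi(u)$ minimizes $f_g$, the point $u$ minimizes $\psi_g$ on the open set $D$.

[(ii)] Suppose that $g\in\partial f(y)$, and let $d:=y-\chi(u)$. As $G$ is open, $g+\varepsilon d\in G$ for some $\varepsilon>0$. By (3), $f_{g+\varepsilon d}(\chi(u))\le f_{g+\varepsilon d}(y)$, that is,

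$$f_g(\chi(u))+\varepsilon\|d\|^2\le f_g(y).$$

But $y$ minimizes $f_g$, so $d=0$, and (i) gives $\nabla\psi_g(u)=0$.

Conversely, suppose that $\nabla\psi_g(u)=0$. By (3), $\psi_g$ is the partial minimum over $w$ of the convex function $(u,w)\mapsto f_g(\bar x+u\oplus w)$. It is therefore convex on $D$, and $u$ minimizes it. By (3) again, $\chi(u)$ minimizes $f_g$ on the open set $\bar x+\bar UD+\mathcal V$. A local minimizer of a convex function is global, so $g\in\partial f(\chi(u))$. □

## 4. Proximal points on the track

For $\mu>0$, let

$$p(x):=\arg\min_y\{f(y)+\tfrac12\mu\|y-x\|^2\},\qquad g(x):=\mu(x-p(x)).$$

Recall from [10] that $p(x)$ exists and is the only $y$ with $\mu(x-y)\in\partial f(y)$. In particular, $p(\bar x)=\bar x$ and $g(\bar x)=0$.

Write $\Delta$ for increments between two points $x$ and $x'$. Then $\Delta x=\Delta p+\Delta g/\mu$, and $\Delta p^\top\Delta g\ge0$ by monotonicity of $\partial f$. Hence

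$$\|\Delta p\|\le\|\Delta x\|\qquad\text{and}\qquad\|\Delta g\|\le\mu\|\Delta x\|. \tag{5}$$

Finally, set

$$u(x):=(p(x)-\bar x)_{\mathcal U}\qquad\text{and}\qquad \bar g_{\mathcal V}(x):=g(x)_{\mathcal V}.$$

In [8] these two functions are introduced implicitly, as the solution of system (6) below. Item (ii) shows that the two definitions agree, so the following statement contains Theorems 5.1 and 5.2 of [8].

**Theorem 4.1.** *Assume that the convex function $f:\mathbb R^n\to\mathbb R$ satisfies $0\in\operatorname{ri}\partial f(\bar x)$ and has a fast track $\chi$ at $\bar x$. Let $\delta$ and $\rho$ be as in Section 2, and let $\mu>0$. The following hold for all $x$ in the ball $\|x-\bar x\|<\min\{\delta,\rho/\mu\}$.*

*(i) $p(x)=\bar x+u(x)\oplus v(u(x))$, and*

$$g(x)=\nabla L_{\mathcal U}(u(x);\bar g_{\mathcal V}(x))\oplus\bar g_{\mathcal V}(x)=\mu(x-p(x))\in\partial f(p(x)).$$

*(ii) The pair $(u(x),\bar g_{\mathcal V}(x))$ is the unique $(u,\gamma)$ with $u\in D$ and $0\oplus\gamma\in\operatorname{ri}\partial f(\bar x)$ that solves*

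$$\tfrac1\mu\big(\nabla L_{\mathcal U}(u;\gamma)\oplus\gamma\big)=x-\chi(u). \tag{6}$$

*(iii) $B_{\mathcal U}(u(x))^\top g(x)=\nabla L_{\mathcal U}(u(x);0)$ and $g(x)\in\operatorname{ri}\partial f(p(x))$.*

*(iv) The functions $p$, $u$ and $\bar g_{\mathcal V}$ are $C^1$ on the ball. With $B:=B_{\mathcal U}(u(x))$,*

$$Jp(x)=\mathcal J(x):=B\Big[\tfrac1\mu\nabla^2L_{\mathcal U}(u(x);\bar g_{\mathcal V}(x))+B^\top B\Big]^{-1}B^\top,$$

$$Ju(x)=\bar U^\top\mathcal J(x),\qquad J\bar g_{\mathcal V}(x)=\mu[\bar V^\top\bar V]^{-1}\bar V^\top(I-\mathcal J(x)).$$

*(v) $p(\bar x)=\bar x$, $g(\bar x)=0$, $(u(\bar x),\bar g_{\mathcal V}(\bar x))=(0,0)$, and*

$$Jp(\bar x)=\bar U\big[\tfrac1\mu\nabla^2L_{\mathcal U}(0;0)+I_{\mathcal U}\big]^{-1}\bar U^\top .$$

**Proof.** Abbreviate $p(x),g(x),u(x)$ to $p,g,u$. Applying (5) to $x$ and $\bar x$ gives $\|u\|\le\|p-\bar x\|<\delta$ and $\|g\|<\rho$. Thus $u\in D$ and $g\in G$. Since $p\in\chi(u)+\mathcal V$ and $g\in\partial f(p)$, Lemma 3.1(ii) yields

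$$p=\chi(u)\qquad\text{and}\qquad\nabla\psi_g(u)=0. \tag{7}$$

[(i)] By (3), the second equation in (7) says that $g_{\mathcal U}=\nabla L_{\mathcal U}(u;g_{\mathcal V})$.

[(ii)] The pair $(u,g_{\mathcal V})$ solves (6), by (i). Let $(\tilde u,\gamma)$ be any solution of the stated kind, and put $h:=\nabla L_{\mathcal U}(\tilde u;\gamma)\oplus\gamma\in G$. Then $\nabla\psi_h(\tilde u)=0$ by (3), so $h\in\partial f(\chi(\tilde u))$ by Lemma 3.1(ii). By (6), $h=\mu(x-\chi(\tilde u))$. Hence $\chi(\tilde u)=p$ and $h=g$, which gives $(\tilde u,\gamma)=(u,g_{\mathcal V})$.

[(iii)] By (4), the set

$$A:=\{h:\nabla\psi_h(u)=0\}=\{h:B^\top h=\nabla L_{\mathcal U}(u;0)\}$$

is affine. By (7) and Lemma 3.1,

$$g\in A\cap G\subset\partial f(p)\subset A .$$

Since $G$ is open, both assertions follow.

[(iv)] Let $x'\to x$, and write $u':=u(x')$ and $g':=g(x')$. By (7), $\nabla\psi_g(u)=0=\nabla\psi_{g'}(u')$, so (4) gives

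$$\nabla\psi_g(u')-\nabla\psi_g(u)=B_{\mathcal U}(u')^\top\Delta g .$$

By (5), $\Delta u$ and $\Delta g$ are $O(\|\Delta x\|)$. With $H:=\nabla^2\psi_g(u)$, the left hand side is therefore $H\Delta u+o(\|\Delta x\|)$. Since $\Delta p=B\Delta u+o(\|\Delta x\|)$, the right hand side is $\mu B^\top(\Delta x-B\Delta u)+o(\|\Delta x\|)$. Consequently,

$$\big[\tfrac1\mu H+B^\top B\big]\Delta u=B^\top\Delta x+o(\|\Delta x\|).$$

The matrix $H$ equals $\nabla^2L_{\mathcal U}(u;g_{\mathcal V})$ by (3), and it is positive semidefinite by Lemma 3.1(i). As $B$ has full column rank, the bracket is invertible. Thus $u(\cdot)$ is differentiable at $x$, and

$$Jp(x)=B\,Ju(x)=B\big[\tfrac1\mu H+B^\top B\big]^{-1}B^\top=\mathcal J(x).$$

This matrix is continuous in $x$, because $B$ and $H$ are. The other two formulas follow by differentiating the definitions of $u(x)$ and $\bar g_{\mathcal V}(x)$.

[(v)] Only the Jacobian formula needs proof, and by (iv) it suffices to show that $B_{\mathcal U}(0)=\bar U$. By (i), $\chi(0)=p(\bar x)=\bar x$. By Lemma 3.1(i) and (4), $B_{\mathcal U}(0)^\top h$ is the same for all $h\in\partial f(\bar x)$, and the choice $h=0$ shows that it is zero. So the columns of $B_{\mathcal U}(0)=\bar U+\bar VJv(0)$ are orthogonal to $\mathcal V$, which forces $\bar VJv(0)=0$. □

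**Remark 4.2.** In [8], item (iii) is stated under the assumption that one of the three equivalent conditions of [8, Theorem 3.3] holds. The third of them requires $B_{\mathcal U}(u)^\top g=\nabla L_{\mathcal U}(u;0)$ for all $g\in\partial f(\chi(u))$. By Lemma 3.1(i) and (4), this is always true under the other hypotheses of the theorem. □

## 5. Concluding remarks

The constants $\delta$ and $\rho$ do not depend on $\mu$. Hence $\mu$ may vary with $x$, as in [9]: the proximal point lies on the track whenever $\|x-\bar x\|<\delta$ and $\mu\|x-\bar x\|<\rho$. The second bound cannot be enlarged in general. For $f=\rho|\cdot|$ on $\mathbb R$, the track is $\{0\}$, and $p(x)=0$ exactly when $\mu|x|\le\rho$.

The argument also applies if Definition 2.1(i) is read more weakly, with a radius $\delta$ that depends on the subgradient. Choose finitely many points of $\operatorname{ri}\partial f(\bar x)$ whose convex hull $C$ is a neighborhood of $0$ in $\mathcal V$, and take the least of their radii. The inequalities stating that $v(u)$ attains the infimum in (2) are affine in $g$, so they hold for all $g\in C$. The proofs then go through with $G:=\mathcal U+\operatorname{ri}C$, with $\rho$ chosen for this set, and with uniqueness in Theorem 4.1(ii) understood among $0\oplus\gamma\in\operatorname{ri}C$.
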